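# Three blocks suffice: the bivariation statistic characterizes the normal domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olivero and Talay test whether a random variable $X$ is attracted to the normal law by cutting a sample of size $m$ into $n$ blocks and computing the normalized bivariation of the centered block sums. They assume that $X$ lies in some stable domain of attraction, and they let $m$ and then $n$ tend to infinity. We ask what the statistic reveals when this assumption is dropped and $n$ stays fixed.

For each $n\ge3$ we prove that the statistic has its Gaussian null limit if and only if $X$ is attracted to the normal law. More precisely, for every non-degenerate $X$, the upper limit of its Kolmogorov distance to the null law is comparable to Lévy's ratio $\limsup_{x\to\infty}\mathbb P(|X|>x)/\mathbb E\min(1,X^2/x^2)$, with constants depending only on $n$.

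The proof shows that jumps make the limit law irregular at one explicit rational point. An arithmetic argument shows that the statistic has no singularity of its own at this point, and an average over sample sizes rules out cancellation between jumps.

## 1. Introduction

Let $X_1,\dots,X_m$ be independent copies of a non-degenerate real random variable $X$. Form the centered block sums and their normalized bivariation,

$$y^m_i:=\sum_{j=\lfloor m(i-1)/n\rfloor+1}^{\lfloor mi/n\rfloor}(X_j-\overline X_m),\qquad \widehat{\mathscr S}^m_n:=\frac{\sum_{i=1}^{n-1}|y_i^m|\,|y^m_{i+1}|}{\sum_{i=1}^n|y^m_i|^2},$$

with $0/0:=0$. Write $\mathrm{DA}(\alpha)$ for the domain of attraction of the stable laws of index $\alpha$. Building on the jump test of Barndorff-Nielsen and Shephard [1], Olivero and Talay [14] use $\widehat{\mathscr S}^m_n$ to test $X\in\mathrm{DA}(2)$ against $X\in\mathrm{DA}(\alpha)$ for some $\alpha<2$. Under the null hypothesis, $\widehat{\mathscr S}^m_n$ converges in law as $m\to\infty$ to the law $\gamma_n$ of the normalized bivariation of a Brownian bridge sampled with step $1/n$.

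Two features of their work suggest a question. First, it is meant for simulation output about whose tails nothing is known, so its standing assumption that $X$ lies in some domain of attraction is hard to justify. Second, although its theory lets $n\to\infty$, the most accurate empirical levels near the boundary of the null hypothesis occur at $n=10$, the smallest value tried. We therefore ask:

> *For a fixed number of blocks, can a law outside $\mathrm{DA}(2)$ produce the null limit $\gamma_n$?*

With two blocks every law does, since the statistic equals $1/2$ unless $y^m=0$. With more blocks there are still reasons to expect such laws. The statistic does not see the individual observations. The block sums need not converge under any normalization, and every infinitely divisible law is a possible subsequential limit. Moreover, the law of one scale-free statistic does not usually determine the underlying law: two non-normal i.i.d. variables can have a standard Cauchy ratio (Laha [10]).

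We show that the answer is nevertheless negative for every $n\ge3$, and we determine the order of the discrepancy. Set

$$H_X(x):=\mathbb E\min(1,X^2/x^2),\qquad \eta(X):=\limsup_{x\to\infty}\frac{\mathbb P(|X|>x)}{H_X(x)}\in[0,1].$$

Lévy's criterion says that $X\in\mathrm{DA}(2)$ if and only if $\eta(X)=0$, and Karamata's theorem gives $\eta(X)=1-\alpha/2$ on $\mathrm{DA}(\alpha)$ (see Feller [5, Chap. XVII, Sec. 5]). Let $d_K$ denote the Kolmogorov distance between laws, or between random variables with those laws.

**Theorem 1.1.** *Fix $n\ge3$.*

1. *There are a constant $c_n>0$ and an absolute constant $C$ such that, for every non-degenerate $X$,*
$$c_n\,\eta(X)\ \le\ \limsup_{m\to\infty}d_K\big(\widehat{\mathscr S}^m_n,\gamma_n\big)\ \le\ C\,n\,\eta(X).$$
*In particular, $\widehat{\mathscr S}^m_n$ converges in law to $\gamma_n$ if and only if $X\in\mathrm{DA}(2)$.*

2. *Let $n\ge4$. Put $s_n:=\frac{2n-3}{n(n-1)}$ for $n\neq6$, and $s_6:=\frac{13}{30}$. Then $X\in\mathrm{DA}(2)$ if and only if $\widehat{\mathscr S}^m_n$ converges in law to some limit which has a $C^1$ density in a neighborhood of $s_n$.*

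The number $s_n$ is a value that the statistic takes when one observation dominates all the others. We prove the theorem for a general class of location- and scale-free statistics. As a complement, we determine how the test of [14] behaves without its standing assumption.

**Plan of the paper.** Section 2 collects facts on Lévy processes. Section 3 defines the class of statistics and shows that it contains the bivariation when $n\geq 4$. Section 4 deduces the main theorem from two propositions, which are proved in Sections 5 and 6. Section 7 returns to the test of [14]. The Appendix treats $n=3$.

## 2. Reminders on Lévy processes and stochastic compactness

The material of this section is classical in substance (Feller [6], Pruitt [15]). We give proofs because we need uniform constants.

Our statistics ignore drifts. We thus consider Lévy processes $L$ with $\mathbb Ee^{\mathrm i\xi L_t}=e^{-t\psi(\xi)}$, where

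$$\psi(\xi)=\frac{\sigma^2\xi^2}{2}+\int\big(1-e^{\mathrm i\xi u}+\mathrm i\xi u\mathbf 1_{|u|\le1}\big)\,\nu(du),\qquad(\sigma^2,\nu)\ne(0,0).$$

Let $Y_t$ be a vector of $n$ independent copies of $L_t$, and let $G$ be a standard Gaussian vector in $\mathbb R^n$. For $x>0$ put $\bar\nu(x):=\nu\{|u|>x\}$ and

$$H(x):=\frac{\sigma^2}{x^2}+\int\min\Big(1,\frac{u^2}{x^2}\Big)\nu(du),\qquad M(x):=\int\min\Big(1,\frac{|u|^3}{x^3}\Big)\nu(du).$$

Then $\bar\nu\le M\le H$. For $0<\theta<1$ we write $L\in\mathcal F_\theta$ if $\bar\nu\le\theta H$ on $(0,\infty)$, and we set $\beta:=2(1-\theta)$. We call $L$ *normalized* if $H(1)=1$.

Since $x^2H(x)=\sigma^2+2\int_0^xu\bar\nu(u)\,du$, we have $xH'=-2H+2\bar\nu$ almost everywhere. For $L\in\mathcal F_\theta$ it follows that

$$(x/x')^2\le H(x')/H(x)\le(x/x')^\beta,\qquad0<x\le x'.\tag{2.1}$$

The inequality $1-\cos v\ge v^2/3$ on $[-1,1]$ gives

$$\operatorname{Re}\psi(\xi)\ge\frac{\sigma^2\xi^2}2+\int_{|u|\le1/|\xi|}(1-\cos\xi u)\,\nu(du)\ge\frac{1-\theta}3H(1/|\xi|).\tag{2.2}$$

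In particular $L_t$ has a density for each $t>0$.

By (2.1), the equation $tH(b(t))=1$ defines an increasing function $b$ on $(0,\infty)$. Up to an additive constant, $L_t/b(t)$ has the law at time $1$ of a normalized process in $\mathcal F_\theta$, whose Lévy measure is $t\nu(b(t)\,\cdot)$.

**Lemma 2.1.** *Suppose that $\mathbb EX^2=\infty$ and $\eta(X)<\theta<1$. Let $x_j\to\infty$, and let $k_j$ be integers with $k_jH_X(x_j)\to1$. After passing to a subsequence, there is a normalized $L\in\mathcal F_\theta$ such that:*

*(a) $\bar\nu\le\eta(X)H$, and $\nu\{|u|\ge1\}\ge\limsup_jk_j\mathbb P(|X|>x_j)$;*

*(b) for all $n$ and $t>0$, if $m_j/(nk_j)\to t$, then $y^{m_j}/x_j$ converges in law to $\Pi Y_t$. Here $\Pi$ is the orthogonal projection onto $\mathcal E:=\{y\in\mathbb R^n:\sum_iy_i=0\}$.*

*Proof.* The measures $\rho_j(du):=k_j\min(1,u^2)\,\mathbb P(X/x_j\in du)$ have total mass tending to $1$. The proof of (2.1) applies to $H_X$ for large arguments. Hence, for large $j$ and all $R\ge1$,

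$$\rho_j\{|u|>R\}\le k_jH_X(Rx_j)\le2R^{-\beta}.$$

Along a subsequence, $\rho_j$ therefore converges weakly to a probability measure $\sigma^2\delta_0+\min(1,u^2)\nu(du)$. Then $k_jH_X(xx_j)\to H(x)$ for every $x>0$, and (a) follows from the portmanteau theorem.

Let $\chi(u):=\max(-1,\min(u,1))$ and $d_j:=\mathbb E\chi(X/x_j)$. For every $R>0$, the Cauchy–Schwarz inequality gives

$$|d_j|\le R/x_j+\big(\mathbb P(|X|>R)H_X(x_j)\big)^{1/2}.$$

Since $x^2H_X(x)\to\infty$, we obtain $k_jd_j^2\to0$.

Let $\varphi_j$ be the characteristic function of $X/x_j$. The convergence of $\rho_j$ yields, for some real $c$,

$$k_j\big(\varphi_j(\xi)-1-\mathrm i\xi d_j\big)\to-\psi(\xi)+\mathrm ic\xi.$$

Thus $k_j|\varphi_j(\xi)-1|^2\to0$, and $k_j(\log\varphi_j(\xi)-\mathrm i\xi d_j)$ has the same limit. The block sums of the variables $X_l/x_j-d_j$ consequently converge to independent copies of $L_t+ct$. Centering at the sample mean removes $d_j$ and $c$, which proves (b). ∎

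**Lemma 2.2.** *Let $L\in\mathcal F_\theta$ be normalized. Remove from $L_1$ its jumps of modulus greater than $1$. The remaining variable has variance $v\in[1-\theta,1]$ and a Schwartz density $f$. If $\phi_v$ is the $\mathcal N(0,v)$ density, then every Schwartz seminorm satisfies*

$$\|f-\phi_v\|\le C\,M(1),\qquad\|f\|\le C,$$

*where $C$ depends only on $\theta$ and the seminorm.*

*Proof.* We have $v=H(1)-\bar\nu(1)$. The characteristic exponent is $\psi_0(\xi)=v\xi^2/2+D(\xi)$, where

$$D(\xi):=\int_{|u|\le1}\big(1-e^{\mathrm i\xi u}+\mathrm i\xi u-\xi^2u^2/2\big)\nu(du).$$

The function $D$ and all its derivatives are bounded by $M(1)(1+|\xi|)^3$, and $M(1)\le1$. For $|\xi|\ge1$, the bound (2.2) uses only jumps of modulus at most $1$. Together with (2.1), it gives $\operatorname{Re}\psi_0(\xi)\ge c|\xi|^\beta$ for such $\xi$. Now differentiate the identity

$$e^{-\psi_0(\xi)}-e^{-v\xi^2/2}=-D(\xi)\int_0^1e^{-\tau\psi_0(\xi)-(1-\tau)v\xi^2/2}\,d\tau.$$

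Each Schwartz seminorm of the left-hand side is at most $CM(1)$. We conclude by the continuity of the Fourier transform on the Schwartz space. ∎

## 3. Shape statistics and their one-jump values

Let $e_1,\dots,e_n$ be the canonical basis of $\mathbb R^n$.

**Definition 3.1.** A function $T:\mathbb R^n\to\mathbb R$ is a *shape statistic* if $T(z)=T(\Pi z)=T(cz)$ for all $c\ne0$, if $T$ is continuous on $\mathcal E\setminus\{0\}$, and if its level sets are Lebesgue null.

A finite, possibly empty, family of linear hyperplanes of $\mathcal E$, called *walls*, divides $\mathcal E\setminus\{0\}$ into *faces*. A face is a non-empty set obtained by prescribing the sign ($+$, $-$ or $0$) of the linear form defining each wall. The open faces are called *chambers*.

**Definition 3.2.** A shape statistic $T$ is *admissible at* $s\in\mathbb R$ if, for some family of walls:

1. on the closure in $\mathcal E\setminus\{0\}$ of each chamber $\mathcal C$, $T$ agrees with a function $T_{\mathcal C}\in C^\infty(\mathcal E\setminus\{0\})$ which is homogeneous of degree $0$;
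2. the restriction of $T$ to any face has no critical point at level $s$;
3. no $\Pi e_i$ lies on a wall, and the set $I:=\{i:T(e_i)=s\}$ is non-empty.

Define $\mathscr S_n(z):=\sum_{i<n}|y_i||y_{i+1}|/|y|^2$, where $y=\Pi z$. Then $\widehat{\mathscr S}^m_n=\mathscr S_n(y^m)$, and $\gamma_n$ is the law of $\mathscr S_n(G)$.

**Proposition 3.3.** *The function $\mathscr S_n$ is a shape statistic for $n\ge3$. It is admissible at $s_n$ for $n\ge4$.*

*Proof.* Take the walls $\{y_i=0\}$. Consider a face whose non-zero coordinates have indices in $J$ and signs $\varepsilon_i$. On this face,

$$\mathscr S_n(y)=\frac{y^\top Ay}{2|y|^2},\qquad A_{il}:=\varepsilon_i\varepsilon_l\mathbf 1_{|i-l|=1}\quad(i,l\in J).$$

For a chamber, this rational function equals $0$ at $e_1-e_3$ and $\pm1/2$ at $e_1-e_2$. It is thus non-constant on $\mathcal E$, and its level sets are null. This proves the first claim. Condition 1 is clear.

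The vector $n\Pi e_i$ has one coordinate equal to $n-1$ and all others equal to $-1$. Hence $\mathscr S_n(e_1)=\frac{2n-3}{n(n-1)}$ and $\mathscr S_6(e_2)=\frac{13}{30}$, which gives condition 3.

Suppose that $y$ is a critical point of the restriction to the face, at level $s$. Then $Ay-2sy$ is a multiple of the all-ones vector $\mathbf 1\in\mathbb R^J$, and $\mathbf 1^\top y=0$. So $2s$ is a root of

$$P(\mu):=\det\begin{pmatrix}\mu\,\mathrm{Id}-A&\mathbf 1\\\mathbf 1^\top&0\end{pmatrix}=-\mathbf 1^\top\operatorname{adj}(\mu\,\mathrm{Id}-A)\,\mathbf 1.$$

This polynomial has integer coefficients and leading term $-|J|\mu^{|J|-1}$. The reduced denominator of any rational root therefore divides $|J|$, and is at most $n$.

On the other hand, $\gcd(2n-3,n-1)=1$ and $\gcd(2n-3,n)=\gcd(3,n)$. For $n\ne6$, the reduced denominator of $2s_n$ is thus at least $\frac{n(n-1)}{2\gcd(3,n)}$. This exceeds $n$ whenever $n\ge4$ and $n\ne6$. Finally, $2s_6=13/15$ and $15>6$. Condition 2 follows. ∎

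**Remark 3.4.** The same argument applies for $n\ge4$ to the lag-one autocorrelation $\sum_{i<n}y_iy_{i+1}/|y|^2$, which is admissible at $-\frac1{n(n-1)}$.

## 4. The characterization of the normal domain of attraction

The lower bound rests on two propositions, in which $T$ is admissible at $s$. The first covers very heavy tails and is proved in Section 5.

**Proposition 4.1.** *(a) There is $\theta_0\in(0,1)$, depending only on $T$ and $s$, such that $\eta(X)\ge\theta_0$ implies*

$$\limsup_{k\to\infty}d_K\big(T(y^{nk}),T(G)\big)\ge\frac1{8en}.$$

*(b) If $\eta(X)=1$ and $T(y^m)$ converges in law, then the limit has an atom at $s$.*

The second is the main step and is proved in Section 6. It says that the jumps of a Lévy process cannot be invisible to $T$ at all times $t$. For a function $h$ on $\mathbb R$, write

$$h_\lambda(z):=h\big(\lambda(T(z)-s)\big).$$

**Proposition 4.2.** *The law of $T(G)$ has a $C^\infty$ density near $s$. Moreover, let $0<\theta<1$. There are constants $c,\lambda_1>0$ and a non-zero $h\in C_c^\infty(-1,1)$ with $\int h(u)\,du=\int uh(u)\,du=0$, all depending only on $T,s,\theta$, such that*

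$$\sup_{t>0}\big(\mathbb Eh_\lambda(Y_t)-\mathbb Eh_\lambda(G)\big)\ \ge\ c\,\lambda^{-2}\,\nu\{|u|\ge1\}$$

*for every normalized $L\in\mathcal F_\theta$ and every $\lambda\ge\lambda_1$.*

These propositions give the general form of our result.

**Theorem 4.3.** *Let $T$ be a shape statistic on $\mathbb R^n$, and let $X$ be non-degenerate.*

*(a) With an absolute constant $C$,*
$$\limsup_{m\to\infty}d_K(T(y^m),T(G))\le Cn\,\eta(X).$$

*(b) If $T$ is admissible at $s$, there is $c_T>0$, independent of $X$, such that*
$$\limsup_{k\to\infty}d_K(T(y^{nk}),T(G))\ge c_T\,\eta(X).$$

*(c) If $T$ is admissible at $s$, and $T(y^m)$ converges in law to a limit with a $C^1$ density near $s$, then $X\in\mathrm{DA}(2)$.*

*Proof.* Write $\eta=\eta(X)$. If $\mathbb EX^2<\infty$, then $\eta=0$ and the claims follow from the central limit theorem. Assume that $\mathbb EX^2=\infty$.

(a) The bound is trivial for $\eta\ge1/4$, so let $\eta<1/4$. Given $m_j\to\infty$, put $k_j=\lfloor m_j/n\rfloor$ and choose $x_j\to\infty$ with $k_jH_X(x_j)=1$ for large $j$. Apply Lemma 2.1 with $\theta=1/4$. Along a subsequence, $T(y^{m_j})$ converges in law to $T(Y_1)$. This limit has no atoms, so the convergence also holds in $d_K$.

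By Lemma 2.2, the total variation distance between $L_1$ and $\mathcal N(0,v)$ is at most $\bar\nu(1)+\|f-\phi_v\|_{L^1}\le CM(1)$. Since $x^2H(x)\le1$ for $x\le1$,

$$M(1)=3\int_0^1x^2\bar\nu(x)\,dx\le3\eta\int_0^1x^2H(x)\,dx\le3\eta.$$

As $T(\sqrt vG)=T(G)$, we get $d_K(T(Y_1),T(G))\le Cn\eta$. The sequence $(m_j)$ was arbitrary, so (a) follows.

For (b) and (c) we use a common construction. Suppose that $\eta<\theta<1$. Choose $x_j\to\infty$ with $\mathbb P(|X|>x_j)/H_X(x_j)\to\eta$, and put $k_j=\lfloor1/H_X(x_j)\rfloor$. Lemma 2.1 provides a normalized $L\in\mathcal F_\theta$ such that, along a subsequence,

$$\nu\{|u|\ge1\}\ge\eta,\qquad T\big(y^{n\lfloor tk_j\rfloor}\big)\xrightarrow{\ \mathcal D\ }T(Y_t)\quad\text{for every }t>0.\tag{4.1}$$

(b) If $\eta\ge\theta_0$, use Proposition 4.1(a). Otherwise take $\theta=\theta_0$ above, and let $\Delta$ be the upper limit in (b). Integration by parts and (4.1) give

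$$|\mathbb Eh_\lambda(Y_t)-\mathbb Eh_\lambda(G)|\le\|h'\|_{L^1}\,\Delta\qquad\text{for all }t,\lambda>0.$$

Proposition 4.2 with $\lambda=\lambda_1$ now yields $\|h'\|_{L^1}\Delta\ge c\lambda_1^{-2}\eta$.

(c) Proposition 4.1(b) shows that $\eta<1$. Take any $\theta\in(\eta,1)$. By (4.1), all the variables $T(Y_t)$ have the same law, with a $C^1$ density $f_*$ near $s$. The two vanishing moments of $h$ imply that

$$\mathbb Eh_\lambda(Y_t)=\lambda^{-1}\int h(u)f_*(s+u/\lambda)\,du=o(\lambda^{-2})\qquad(\lambda\to\infty),$$

independently of $t$. Likewise $\mathbb Eh_\lambda(G)=o(\lambda^{-2})$. Proposition 4.2 and (4.1) force $\eta=0$. ∎

*Proof of Theorem 1.1.* For $n\ge4$, combine Proposition 3.3, Theorem 4.3 and the first assertion of Proposition 4.2. For $n=3$, the upper bound is Theorem 4.3(a), and the lower bound is proved in the Appendix. ∎

**Remark 4.4 (Related results).** The model for Theorem 1.1 is the theorem of Giné, Götze and Mason [8]: Student's statistic is asymptotically standard normal exactly when $X$ is centered and belongs to $\mathrm{DA}(2)$. Chistyakov and Götze [4] determined its possible limit laws, settling a conjecture of Logan, Mallows, Rice and Shepp [13]. Recent work in this line concerns triangular arrays [12] and Hotelling's statistic [16].

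In those problems the normalizer is built from the individual squared observations, whereas here only $n$ block sums are available. We know of no published converse for the bivariation of block sums, and of no two-sided estimate in terms of $\eta(X)$ even for Student's statistic. Classical characterizations of the normal law by scale-free quantities, such as Kotlarski's [9], use the exact joint law of several ratios.

That a single large jump can produce singularities in a self-normalized limit density goes back to [13]. Expansions in the number of large jumps are a standard tool (see Figueroa-López and Houdré [7]). The positivity of $\operatorname{Re}(a+\psi)^{-1}$ for $a>0$ is basic in the potential theory of Lévy processes (Bertoin [3]). Section 6.3 uses a fractional version of that positivity.

## 5. A dominant observation: Proof of Prop. 4.1

Suppose that $\eta=\eta(X)>0$. Choose $x_j\to\infty$ such that $p_j:=\mathbb P(|X|>x_j)$ satisfies $p_j/H_X(x_j)\to\eta$. For $t>0$ put $m_j:=n\lceil t/(np_j)\rceil$. Call an observation *large* if its modulus exceeds $x_j$. The numbers of large observations in the $n$ blocks converge in law to independent Poisson variables with mean $t/n$.

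By dominated convergence, $\mu_j:=\mathbb E[X\mid|X|\le x_j]=o(x_j)$. Write the vector of block sums of the $X_l-\mu_j$ as $Z+R$, where $Z$ collects the terms of the large observations. Then $y^{m_j}=\Pi(Z+R)$.

Let $\mathcal G$ be the $\sigma$-field generated by the positions and values of the large observations. Given $\mathcal G$, the terms of $R$ are independent and centered. Hence

$$\mathbb E\big[|R|^2\mid\mathcal G\big]\le\frac{m_jx_j^2\,(H_X(x_j)-p_j)}{1-p_j}=\Big(t\,\frac{1-\eta}\eta+o(1)\Big)x_j^2.\tag{5.1}$$

Take $t=1$ and fix $i\in I$. Given $\varepsilon>0$, choose $\rho>0$ such that $|T(e_i+z)-s|\le\varepsilon$ for $|z|\le\rho$.

With probability tending to $1/(en)$, there is exactly one large observation and it lies in block $i$. In that case $Z=\zeta e_i$ with $|\zeta|\ge(1-o(1))x_j$, and $T(y^{m_j})=T(e_i+R/\zeta)$. Chebyshev's inequality and (5.1) give

$$\liminf_j\mathbb P\big(|T(y^{m_j})-s|\le\varepsilon\big)\ge\frac1{en}\Big(1-\frac{1-\eta}{\eta\rho^2}\Big).\tag{5.2}$$

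If $\eta=1$, the right-hand side is $1/(en)$ for every $\varepsilon$. This proves (b).

For (a), choose $\varepsilon$ with $\mathbb P(|T(G)-s|\le\varepsilon)\le1/(4en)$. Then choose $\theta_0<1$ with $(1-\theta_0)/(\theta_0\rho^2)\le1/2$. For $\eta\ge\theta_0$, the right-hand side of (5.2) is at least $1/(2en)$. The probabilities that two laws give to an interval differ by at most $2d_K$, so (a) follows. ∎

## 6. A one-jump expansion and its time average: Proof of Prop. 4.2

In this section $T$, $s$ and $\theta$ are fixed, and $L\in\mathcal F_\theta$. Constants never depend on $L$, $t$ or $\lambda$.

### 6.1 Two preliminary lemmas

The first lemma says that $T$ maps smooth densities to laws that are smooth near $s$, although $T$ may have kinks on the walls. For a Schwartz function $F$ on $\mathbb R^n$, put

$$\|F\|_N:=\sum_{|a|\le N}\int(1+|z|)^N|\partial^aF(z)|\,dz.$$

**Lemma 6.1.** *There is $\varepsilon_0>0$ such that, for all $N\ge1$, all $g\in C_c^\infty(s-\varepsilon_0,s+\varepsilon_0)$ and all Schwartz functions $F$,*

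$$\Big|\int g^{(N)}(T(z))F(z)\,dz\Big|\le C_N\|g\|_\infty\|F\|_N.$$

*Proof.* Fix a chamber $\mathcal C$. Let $y_0\in\overline{\mathcal C}$ be a unit vector with $T(y_0)=s$. By condition 2 of Definition 3.2, the linear span of the face containing $y_0$ contains a vector $v$ with $\partial_vT_{\mathcal C}(y_0)\ne0$. This vector lies in every wall through $y_0$.

Take a small conic neighborhood of $y_0$ which meets no other wall. On it, the vector field $v/\partial_vT_{\mathcal C}(y)$ is smooth, homogeneous of degree $1$ and tangent to the walls. Its scalar product with $\nabla T_{\mathcal C}$ is $1$.

A partition of unity on the unit sphere of $\mathcal E$ glues finitely many such fields. We obtain a smooth field $W$ on $\mathcal E\setminus\{0\}$, positively homogeneous of degree $1$ and tangent to all walls, such that

$$W\cdot\nabla T_{\mathcal C}=1\quad\text{on }\overline{\mathcal C}\cap\{|T-s|<\varepsilon_0\}.$$

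By compactness, one $\varepsilon_0>0$ serves for all the chambers. Extend $W$ by $W(z):=W(\Pi z)$, and put $\mathcal DF:=\operatorname{div}(FW)$. By induction,

$$\mathcal D^jF=\sum_{|a|\le j}c_{j,a}(\Pi z)\,\partial^aF,$$

where $c_{j,a}$ is smooth on $\mathcal E\setminus\{0\}$ and positively homogeneous of degree $|a|$.

For $0\le j<N$, apply the divergence theorem to the field $g^{(N-j-1)}(T)\,(\mathcal D^jF)\,W$ on $\Pi^{-1}\mathcal C\cap\{|\Pi z|>r\}$. The flux through the walls is zero. The flux through $\{|\Pi z|=r\}$ is $O(r^{n-1})$. Letting $r\to0$ and chaining the $N$ identities, we find

$$\int_{\Pi^{-1}\mathcal C}g^{(N)}(T)F\,dz=(-1)^N\int_{\Pi^{-1}\mathcal C}g(T)\,\mathcal D^NF\,dz.$$

Since $\int|\mathcal D^NF|\le C_N\|F\|_N$, it remains to sum over the chambers. ∎

Take for $F$ the density of $G$. The lemma shows that all distributional derivatives of the law of $T(G)$ are finite measures near $s$. This proves the first assertion of Proposition 4.2.

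For $i\in I$, the function $T$ is smooth near $e_i$. Its gradient $a_i:=\nabla T(e_i)=(a_{i1},\dots,a_{in})$ is non-zero by condition 2. Translation invariance gives $\sum_la_{il}=0$. We have

$$\mathbb Ee^{\mathrm i\xi\,a_i\cdot Y_t}=e^{-t\Psi_i(\xi)},\qquad\Psi_i(\xi):=\sum_{l=1}^n\psi(a_{il}\xi).$$

The second lemma shows that $\Psi_i$ takes its values in a sector, however asymmetric $\nu$ may be.

**Lemma 6.2.** *For $i\in I$ and $\xi\ne0$,*

$$cH(1/|\xi|)\le\operatorname{Re}\Psi_i(\xi)\le|\Psi_i(\xi)|\le CH(1/|\xi|).$$

*In particular, $|\arg\Psi_i(\xi)|\le\omega$ for a constant $\omega<\pi/2$.*

*Proof.* For the lower bound, keep one term with $a_{il}\ne0$ and use (2.2) and (2.1). For the upper bound, the relation $\sum_la_{il}=0$ cancels the compensators, so that

$$\Psi_i(\xi)=\frac{\sigma^2|a_i|^2\xi^2}2+\int\sum_l\big(1-e^{\mathrm ia_{il}\xi u}\big)\,\nu(du).$$

By the same relation, the integrand has modulus at most $C\min(1,\xi^2u^2)$. ∎

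### 6.2 The expansion

Set $\delta:=\beta/48$, and fix an even integer $N\ge4/\delta$. Choose a non-zero, real, even $g_0\in C_c^\infty(-\frac12,\frac12)$, and let

$$h:=(-1)^{N/2}(g_0*g_0)^{(N)}.$$

Then $h\in C_c^\infty(-1,1)$ has the required vanishing moments, and

$$h(u)=\int e^{\mathrm iu\xi}w(\xi)\,d\xi,\qquad w(\xi):=\frac{\xi^N\,\widehat{g_0}(\xi)^2}{2\pi}\ge0.\tag{6.1}$$

Lemma 6.1, applied to $(g_0*g_0)(\lambda(\cdot-s))$, gives

$$\Big|\int h_\lambda F\,dz\Big|\le C\lambda^{-N}\|F\|_N\qquad(\lambda\ge1/\varepsilon_0).\tag{6.2}$$

**Proposition 6.3.** *There is $\lambda_0\geq 1$ such that, for all $\lambda\ge\lambda_0$ and $t>0$,*

$$\Big|\mathbb Eh_\lambda(Y_t)-\mathbb Eh_\lambda(G)-t\sum_{i\in I}\int\mathbb E\,h\Big(\frac{\lambda\,a_i\cdot Y_t}x\Big)\nu(dx)\Big|\le C\lambda^{-\beta/16}\,t\,M(\lambda b(t)).$$

*Proof.* Neither $h_\lambda$ nor $z\mapsto a_i\cdot z$ changes when a common constant is added to all coordinates. By the rescaling described in Section 2, we may therefore assume that $t=b(t)=1$.

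Write $Y=Y_1$ and $r:=\lambda^{1-\delta}$. The definition of $M$ and (2.1) give

$$M(1)\le\lambda^3M(\lambda),\qquad\bar\nu(r)\le\lambda^{3\delta}M(\lambda),\qquad\bar\nu(r)\le r^{-\beta}\le\lambda^{-\beta/2}.\tag{6.3}$$

Decompose $Y=U+V$, where $V$ collects the jumps of modulus greater than $1$ of the $n$ copies of $L$ on $[0,1]$. Let $K_1$ be the number of these jumps, and let $K$ be the number with modulus greater than $r$. These are Poisson variables with means $n\bar\nu(1)\le nM(1)\le n$ and $n\bar\nu(r)$.

The vector $U$ is independent of these jumps. By Lemma 2.2, its density $F=f^{\otimes n}$ satisfies

$$\|F\|_N\le C,\qquad\|F-\phi_v^{\otimes n}\|_N\le CM(1).$$

*Step 1: no jump exceeds $r$.* We have

$$\begin{aligned}\mathbb E[h_\lambda(Y);K=0]-\mathbb Eh_\lambda(G)={}&\mathbb P(K_1=0)\big(\mathbb Eh_\lambda(U)-\mathbb Eh_\lambda(\sqrt vG)\big)\\&-\mathbb P(K_1\ge1)\,\mathbb Eh_\lambda(G)\\&+\mathbb E[h_\lambda(U+V);K=0,\,K_1\ge1].\end{aligned}$$

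By (6.2), the first two terms are $O(\lambda^{-N}M(1))$.

In the third term, condition on the jumps. We have $|V|\le rK_1$ and $\|F(\cdot-V)\|_N\le C(1+|V|)^N$. By (6.2), this term is bounded in modulus by

$$C(r/\lambda)^N\,\mathbb EK_1^N\le C\lambda^{-\delta N}M(1).$$

Since $\delta N\ge4$, (6.3) shows that the sum of the three terms is $O(\lambda^{-1}M(\lambda))$.

*Step 2: some jump exceeds $r$.* As $0\le K-\mathbf 1_{K\ge1}\le K(K-1)$,

$$\big|\mathbb E[h_\lambda(Y);K\ge1]-\mathbb E[Kh_\lambda(Y)]\big|\le\|h\|_\infty n^2\bar\nu(r)^2\le C\lambda^{3\delta-\beta/2}M(\lambda).$$

For a Poisson random measure $\mathcal P$ with intensity $\Lambda$, Mecke's formula [11, Thm. 4.1] states that $\mathbb E\sum_{x\in\mathcal P}\Phi(x,\mathcal P)=\int\mathbb E\Phi(x,\mathcal P+\delta_x)\Lambda(dx)$. Here it gives

$$\mathbb E[Kh_\lambda(Y)]=\sum_{i=1}^n\int_{|x|>r}\mathbb Eh_\lambda(Y+xe_i)\,\nu(dx).$$

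*Step 3: linearization.* Recall that $\beta/2<1$ and that $\bar\nu(x)\le x^{-\beta}$ for $x\ge1$. Therefore

$$\mathbb E|Y|^{\beta/2}\le\mathbb E|U|^{\beta/2}+n\int_{|x|>1}|x|^{\beta/2}\nu(dx)\le C,$$

and $\mathbb P(|Y|>\lambda^{1/4})\le C\lambda^{-\beta/8}$.

Suppose that $|Y|\le\lambda^{1/4}$ and $|x|>r$. Then $T(Y+xe_i)=T(e_i+Y/x)$ and $|Y/x|\le\lambda^{\delta-3/4}$. If $i\notin I$, the continuity of $T$ at $e_i$ gives $h_\lambda(Y+xe_i)=0$ for large $\lambda$. If $i\in I$, Taylor's formula gives

$$\lambda\big(T(Y+xe_i)-s\big)=\frac{\lambda\,a_i\cdot Y}x+O(\lambda^{2\delta-1/2}).$$

The function $h$ is bounded and Lipschitz, and $2\delta-1/2\le-\beta/8$. Hence, uniformly in $|x|>r$,

$$\mathbb Eh_\lambda(Y+xe_i)=\begin{cases}\mathbb E\,h(\lambda a_i\cdot Y/x)+O(\lambda^{-\beta/8}),&i\in I,\\O(\lambda^{-\beta/8}),&i\notin I.\end{cases}$$

After integration over $|x|>r$, the error is at most $C\lambda^{3\delta-\beta/8}M(\lambda)=C\lambda^{-\beta/16}M(\lambda)$.

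*Step 4: the range $|x|\le r$ in the main term.* By (6.1), Lemma 6.2 and (2.1),

$$\Big|\mathbb E\,h\Big(\frac{\lambda\,a_i\cdot Y}x\Big)\Big|\le C\int|\xi|^Ne^{-\operatorname{Re}\Psi_i(\lambda\xi/x)}\,d\xi\le C\Big(\frac{|x|}\lambda\Big)^{N+1}.$$

The $\nu$-integral of this bound over $|x|\le r$ is at most $C\lambda^{-\delta(N-2)}M(\lambda)\le C\lambda^{-1}M(\lambda)$.

Adding the errors of the four steps proves the proposition. ∎

### 6.3 End of the proof of Proposition 4.2

At a fixed time, the main term of Proposition 6.3 has no evident sign: $\Psi_i$ is complex, and jumps of different sizes might cancel. We restore positivity by averaging in $t$.

Let $L$ be normalized and $\lambda\ge\lambda_0$. With $\omega$ as in Lemma 6.2, fix

$$1<p<3/2\quad\text{such that}\quad p\,\omega<\pi/2.$$

We integrate the expansion against $t^{p-2}e^{-\lambda^2t}\,dt$, a measure of total mass $\Gamma(p-1)\lambda^{2-2p}$. Both the main term and the error will be compared with

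$$J:=\int\big(\lambda^2+H(|x|/\lambda)\big)^{-p}\,\nu(dx).$$

This integral is finite. Indeed, $\nu$ is finite on $\{|x|>1\}$, and by (2.1) the contribution of $\{|x|\le1\}$ is at most

$$\sum_{j\ge0}H(2^{-j})^{-p}\,\bar\nu(2^{-j-1})\le4\sum_{j\ge0}H(2^{-j})^{1-p}<\infty.$$

*The main term.* Lemma 6.2 and (2.1) give

$$c\min(1,\xi^2)\,H(|x|/\lambda)\le\operatorname{Re}\Psi_i(\lambda\xi/x)\le|\Psi_i(\lambda\xi/x)|\le C\max(1,\xi^2)\,H(|x|/\lambda).\tag{6.4}$$

By (6.1) and Fubini's theorem,

$$\int_0^\infty t^{p-1}e^{-\lambda^2t}\int\mathbb E\,h\Big(\frac{\lambda\,a_i\cdot Y_t}x\Big)\nu(dx)\,dt=\Gamma(p)\iint w(\xi)\operatorname{Re}\Big[\big(\lambda^2+\Psi_i(\lambda\xi/x)\big)^{-p}\Big]d\xi\,\nu(dx).$$

Fubini's theorem applies because, by (6.4), the triple integral of the modulus is at most $CJ\int w(\xi)\max(1,|\xi|^{-2p})\,d\xi<\infty$.

The number $z=\lambda^2+\Psi_i(\lambda\xi/x)$ satisfies $|\arg z|\le\omega$. Hence $\operatorname{Re}(z^{-p})\ge\cos(p\omega)|z|^{-p}$. Since $w\ge0$, the upper bound in (6.4) shows that the last display is at least $c_1J$, for a constant $c_1>0$.

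*The error term.* Its integral equals

$$C\lambda^{-\beta/16}\int\!\!\int_0^\infty t^{p-1}e^{-\lambda^2t}\min\Big(1,\frac{|x|^3}{\lambda^3b(t)^3}\Big)\,dt\,\nu(dx).$$

Fix $x$ and put $\tau:=1/H(|x|/\lambda)$, so that $b(\tau)=|x|/\lambda$. For $t\ge\tau$, (2.1) gives $b(\tau)/b(t)\le(\tau/t)^{1/2}$. Because $p<3/2$, the inner integral is at most

$$\int_0^\infty t^{p-1}e^{-\lambda^2t}\min\big(1,(\tau/t)^{3/2}\big)\,dt\le C\min(\lambda^{-2p},\tau^p)\le C\big(\lambda^2+H(|x|/\lambda)\big)^{-p}.$$

The integrated error is therefore at most $C_2\lambda^{-\beta/16}J$.

Choose $\lambda_1\ge\lambda_0$ with $C_2\lambda_1^{-\beta/16}\le c_1/2$. Since $I\ne\emptyset$, we obtain for $\lambda\ge\lambda_1$

$$\Gamma(p-1)\,\lambda^{2-2p}\,\sup_{t>0}\big(\mathbb Eh_\lambda(Y_t)-\mathbb Eh_\lambda(G)\big)\ge\frac{c_1}2J.$$

Finally, $H(|x|/\lambda)\le H(1/\lambda)\le\lambda^2$ for $|x|\ge1$. Thus $J\ge(2\lambda^2)^{-p}\,\nu\{|x|\ge1\}$, and Proposition 4.2 follows. ∎

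## 7. The test outside the domains of attraction

For $0<q<1$, the rejection region of [14] is

$$C_{n,m}=\Big\{\big|\widehat{\mathscr S}^m_n-\tfrac2\pi\big|>z_{1-q/2}\,\frac{\sigma_\pi}{\sqrt n}\Big\},\qquad\sigma_\pi^2=1+\frac4\pi-\frac{20}{\pi^2},$$

where $z_{1-q/2}$ is a standard normal quantile. The constructions above also show that this test has its nominal level only on $\mathrm{DA}(2)$. This is much easier than Theorem 1.1, because $n$ now tends to infinity.

**Theorem 7.1.** *For every non-degenerate $X$,*

$$\lim_{n\to\infty}\limsup_{m\to\infty}\mathbb P(C_{n,m})=\begin{cases}q&\text{if }X\in\mathrm{DA}(2),\\1&\text{otherwise.}\end{cases}$$

*Proof.* For $X\in\mathrm{DA}(2)$, Olivero and Talay [14, Prop. 4.2] prove that $\sqrt n(\widehat{\mathscr S}^m_n-2/\pi)/\sigma_\pi$ converges in law to $\mathcal N(0,1)$ as $m$ and then $n$ tend to infinity. This gives the first case.

Suppose that $0<\eta(X)<1$. Take $L$ and $k_j$ as in (4.1). They do not depend on $n$, and $\nu\ne0$. Fix $t>0$. By Lemma 2.1(b), along $m_j=\lfloor tk_j\rfloor$ the statistic converges in law to $\mathscr S_n(\Delta_1,\dots,\Delta_n)$, where $\Delta_i:=L_{it/n}-L_{(i-1)t/n}$.

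For any Lévy process, as $n\to\infty$,

$$\sum_i\Delta_i^2\xrightarrow{\mathbb P}\sigma^2t+\sum_{u\le t}(L_u-L_{u-})^2,\qquad\sum_i|\Delta_i||\Delta_{i+1}|\xrightarrow{\mathbb P}\frac2\pi\sigma^2t.$$

The second limit is the robustness of bipower variation to jumps [2]. The first limit is almost surely positive, because $H(0+)=\infty$ forces $\sigma>0$ or $\nu(\mathbb R)=\infty$. Centering moves the vector $(\Delta_i)$ by a distance $|L_t|/\sqrt n$, so it affects neither limit.

The limiting ratio is thus strictly below $2/\pi$ whenever $L$ jumps on $[0,t]$. Consequently

$$\liminf_n\limsup_m\mathbb P(C_{n,m})\ge1-e^{-t\nu(\mathbb R)},$$

and we let $t\to\infty$.

Suppose now that $\eta(X)=1$. Fix $t>0$ and use the decomposition of Section 5. By (5.1), $R/x_j\to0$ in probability. With limiting probability at least $1-e^{-t}-O_t(n^{-1/2})$, there are between $1$ and $\sqrt n$ large observations, and no two lie in the same block or in adjacent blocks. On this event, for large $j$,

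$$\sum_i|Z_i||Z_{i+1}|=0,\qquad|Z|\ge x_j/2,\qquad|Z-\Pi Z|\le n^{-1/4}|Z|.$$

Outside a further event of probability tending to $0$, we then have $|y^{m_j}-Z|\le2n^{-1/4}|Z|$. For large $n$ this implies $\widehat{\mathscr S}_n^{m_j}\le Cn^{-1/4}$, so the test rejects. Let $j$, $n$ and $t$ tend to infinity in this order. ∎

**Remark 7.2.** The upper limits in $m$ in Theorems 1.1 and 7.1 cannot be replaced by lower limits. Doeblin's universal laws (see [5, Chap. XVII, Sec. 9]) lie outside $\mathrm{DA}(2)$, yet their sums are asymptotically normal along some sequence $k_j$. For such a law, $\widehat{\mathscr S}_n^{nk_j}$ converges in law to $\gamma_n$.

## 8. Conclusion

For any fixed $n\ge3$, the $p$-value obtained by comparing $\widehat{\mathscr S}^m_n$ with $\gamma_n$ is asymptotically uniform exactly on the normal domain of attraction. No symmetry, moment or regular variation assumption is needed, and three blocks is the smallest possible number. Outside that domain, the upper limit of the distance to uniformity is of order $\eta(X)$. On $\mathrm{DA}(\alpha)$ it is therefore of order $2-\alpha$, uniformly in the skewness.

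These statements concern the whole law of the statistic. They do not make a test with fixed $n$ consistent, nor do they show that a particular rejection region is unbiased. We have not optimized the dependence of the constants on $n$. It also remains open whether, in the spirit of [4], the convergence of $\widehat{\mathscr S}^m_n$ to an arbitrary atomless law forces $X$ into a stable domain of attraction.

## Appendix. Proof of the lower bound for $n=3$

Proposition 3.3 does not cover $n=3$, so we compare $\mathscr S_3$ with the auxiliary statistic $T(z):=y_1^2/|y|^2$, where $y=\Pi z$. In polar coordinates on the plane $\mathcal E$, it equals $\frac23\cos^2\vartheta$. Its only critical values are $0$ and $2/3$, and $T(e_2)=1/6$. Hence $T$ is admissible at $1/6$, with no walls.

Let $y$ be an exchangeable random vector in $\mathcal E\setminus\{0\}$. The ordered moduli of its coordinates are proportional to $(\varrho,1,1+\varrho)$ for some $\varrho=\varrho(y)\in[0,1]$. Put $Q:=2(1+\varrho+\varrho^2)$. According to which of the three moduli is $|y_2|$, the value of $\mathscr S_3(y)$ is

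$$\kappa(\varrho):=\frac{\varrho^2+2\varrho}Q,\qquad\frac{1+2\varrho}Q,\qquad\text{or}\qquad\frac{(1+\varrho)^2}Q.$$

The last two values are at least $1/2$, whereas $\kappa$ increases strictly from $0$ to $1/2$ on $[0,1]$. By exchangeability,

$$\mathbb P(\varrho\le u)=3\,\mathbb P\big(\mathscr S_3(y)\le\kappa(u)\big),\qquad0\le u<1.$$

Again by exchangeability, the law of $T(y)$ is the equal-weight mixture of the laws of $\varrho^2/Q$, $1/Q$ and $(1+\varrho)^2/Q$. Each of these is a monotone function of $\varrho$ on $[0,1]$. The same facts hold for $\Pi G$. Therefore

$$d_K\big(T(y),T(G)\big)\le d_K\big(\varrho(y),\varrho(\Pi G)\big)\le3\,d_K\big(\mathscr S_3(y),\gamma_3\big).$$

The vector $y^{3k}$ is exchangeable. Moreover $\mathbb P(y^{3k}=0)\to0$, because the largest atom of a sum of $k$ non-degenerate i.i.d. variables tends to $0$. Apply the last inequality to $y^{3k}$ conditioned to be non-zero, and use Theorem 4.3(b). This gives

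$$\limsup_{k\to\infty}d_K\big(\widehat{\mathscr S}_3^{3k},\gamma_3\big)\ge\frac{c_T}3\,\eta(X).\qquad∎$$
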